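\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tE}{\textup{(E)}}
\newcommand{\tF}{\textup{(F)}}
\newcommand{\tI}{\textup{(I)}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
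\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A criterion for the existence of longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures with arbitrary anti-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a left-invariant contact sub-Lorentzian structure on a connected three-dimensional Lie group, given by any nonzero upper semicontinuous anti-norm. We find necessary and sufficient conditions for every attainable point to be reached by a longest arc, and for the distance to be finite on the whole attainable set. This settles all the cases left open by Podobryaev. For two families of cones the answer depends on the anti-norm, and the distance may be finite at all attainable points without always being attained. On the universal cover of $\SL_2(\R)$ this dependence is described by an explicit integral test.
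\end{abstract}

\section{\label{sec-intro}Introduction}

We begin with the objects studied in this paper.

\begin{definition}
Let $G$ be a connected three-dimensional Lie group with Lie algebra $\g$, and let $\Delta \subset \g$ be a plane which is not a subalgebra. Let $C \subset \Delta$ be the closed convex cone generated by two linearly independent vectors. We call its boundary rays \emph{edges} and denote its relative interior by $\ri C$. \emph{An anti-norm} is an upper semicontinuous concave function $\nu : C \to [0,+\infty)$, $\nu \not\equiv 0$, positively homogeneous of degree one. The pair $(C,\nu)$ is \emph{a left-invariant generalized contact sub-Lorentzian structure} on $G$, or briefly \emph{a structure}. It is \emph{quadratic} if $C = \{x_1 \ge |x_2|\}$ and $\nu = \sqrt{x_1^2 - x_2^2}$ in some basis $X_1, X_2$ of $\Delta$.

A Lipschitz curve $g : [0,t_1] \to G$ is \emph{admissible} if its \emph{control} $w = g^{-1}\dot g$ lies in $C$ almost everywhere. Its \emph{length} is $L = \int_0^{t_1} \nu(w(t))\,dt$. A point $g \in G$ is \emph{attainable} if an admissible curve leads from the identity $\id$ to $g$. \emph{The distance} $d(g)$ is the supremum of the lengths of such curves, and a curve realizing it is \emph{a longest arc}.
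\end{definition}

Every structure is of exactly one of the following types:
\begin{itemize}
\item[\tE] every attainable point is reached by a longest arc;
\item[\tF] $d$ is finite on the attainable set, but some attainable point is not reached by a longest arc;
\item[\tI] $d(g) = +\infty$ for some $g$.
\end{itemize}
Our aim is to determine the type of every structure.

Quadratic structures were classified by M.~Grochowski, A.~Medvedev and B.~Warhurst~\cite{gmw}. The work closest to ours is that of A.\,V.~Podobryaev~\cite{pod}. Using the existence theorem of~\cite{lp}, he established type~\tE{} on a simply connected group, for any anti-norm, in two situations: when $C \cap [\g,\g] = 0$, and when $\g = \sll_2(\R)$ and the Killing form is negative on $C \setminus 0$. He also observed that the structures on $\mathrm{SU}_2$ are of type~\tI, and left the rest of the classification open. Some quadratic structures have been studied in much more detail, in particular those on the Heisenberg group~\cite{ss} and on the anti-de Sitter space~\cite{gv,pod2}. For arbitrary anti-norms on three-dimensional unimodular groups, the extremals were found in~\cite{llp}.

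The existence conditions of~\cite{lp,pod} involve only the cone. The same is true of global hyperbolicity (see~\cite{beden} for a recent criterion). We shall see that no condition on the cone alone can characterize type~\tE, because one cone may carry structures of all three types.

We need some notation. A solvable algebra $\g$ has a two-dimensional abelian ideal. Fix such an ideal $\n$ and put $M = \ad X|_{\n}$, where $X \notin \n$. The operator $M$ is defined up to a nonzero factor.

For $\g = \sll_2(\R)$ let $K(w) = -8\det w$ be the Killing form. It is nondegenerate on $\Delta$, since the degenerate planes are subalgebras. Suppose that $K \le 0$ on $C$. Then $\Delta$ has two isotropic lines. Choose linear coordinates $(u,v)$ on $\Delta$ which have these lines as axes and are nonnegative on $C$, and put
\begin{equation}
\label{eq-h}
h(\sigma) = \min\{ue^{-\sigma} + ve^{\sigma} \mid (u,v) \in C,\ \nu(u,v) = 1\}, \qquad \Lambda = \int_{\R} \frac{d\sigma}{h(\sigma)}.
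\end{equation}
Thus $h$ is the restriction of the dual anti-norm to a hyperbola. It is positive and $\log h$ is $1$-Lipschitz, so $|h'| \le h$ almost everywhere. For $a \le 0 \le b$ define
\begin{equation}
\label{eq-ZR}
Z(a,b) = h(0) + \int_a^0 (h + h')\,d\sigma + \int_0^b (h - h')\,d\sigma, \qquad R(a,b) = \int_{\R \setminus [a,b]} \frac{d\sigma}{h(\sigma)}.
\end{equation}

\begin{theorem}
\label{th-main}
Let $(C,\nu)$ be a structure on a simply connected three-dimensional Lie group $G$.

\noindent\textup{(1)} Let $\g$ be solvable.
\begin{itemize}
\item[\textup{(a)}] If $C \cap \n = 0$, then the type is \tE.
\item[\textup{(b)}] Let $C$ be generated by $X \notin \n$ and $Y \in \n$. If the spectrum of $M$ is real, then the type is \tE. Otherwise put $f(s) = \nu(X + sY)$, $s \ge 0$. The type is \tE{} if $f$ attains its supremum, \tF{} if $f$ is bounded and does not attain its supremum, and \tI{} if $f$ is unbounded.
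\item[\textup{(c)}] If $\n$ meets $\ri C$, then the type is \tE{} for $\det M \le 0$ and \tI{} for $\det M > 0$.
\end{itemize}
\textup{(2)} Let $\g = \sll_2(\R)$.
\begin{itemize}
\item[\textup{(a)}] If $K \ge 0$ on $C$, then the type is \tE.
\item[\textup{(b)}] If $K$ takes both signs on $C$, then the type is \tI.
\item[\textup{(c)}] Let $K \le 0$ on $C$. The type is \tI{} if and only if $\Lambda = +\infty$. It is \tE{} if and only if $\Lambda < +\infty$ and
\begin{equation}
\label{eq-test}
\inf_{a \le 0 \le b} Z(a,b)\,R(a,b) = 0.
\end{equation}
In the remaining case, let $z$ be the generator of the center of $G$ lying in $\exp C$. Then for all sufficiently large $N$ we have $d(z^N) = 2(N-1)\Lambda$, and no longest arc leads to $z^N$.
\end{itemize}
\textup{(3)} If $\g = \mathfrak{su}_2$, then the type is \tI.
\end{theorem}

\begin{remark}
\label{rem-invariance}
Another choice of $(u,v)$ replaces $h(\sigma)$ by $c\,h(\pm\sigma + \sigma_0)$. This does not affect~\eqref{eq-test}. Indeed, $Z \ge h(0)$, so $ZR$ can tend to zero only as $a \to -\infty$ and $b \to +\infty$. Then $R \to 0$, and the constant term in $Z = \int_a^b h\,d\sigma - h(a) - h(b) + 3h(0)$ plays no role.
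\end{remark}

\begin{remark}
\label{rem-loops}
If some $w \in \ri C$ generates a periodic one-parameter subgroup, then $d(\id) = +\infty$. This gives assertion~(3), as in~\cite{pod}. Assertion~(1a), the case $\det M = 0$ and the case $K|_{C \setminus 0} < 0$ are also due to~\cite{pod}.
\end{remark}

For quadratic structures the theorem completes the table of~\cite{pod}.

\begin{corollary}
\label{crl-quadratic}
A quadratic structure on a simply connected group is of type \tE{} in the cases indicated in Table~\textup{\ref{tb}}, and of type \tI{} in all other cases.
\end{corollary}

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Case & Ideal $\n$ or form $\frac12 K|_{\Delta}$ & Type \tE & Result of~\cite{pod} \\ \hline\hline
1, $2^*$ & $\det M = 0$ & Yes & Yes \\ \hline
11, 12 ($\chi = \kappa$), 13--15 & $C \cap \n = 0$ & Yes & Yes \\ \hline
3, 4, 7 & edge in $\n$, real spectrum & Yes & \\ \hline
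5 & edge in $\n$, non-real spectrum & No & \\ \hline
11, 12 ($\chi = -\kappa$), 16--18 & $X_1 \in \n$, $\det M = -2\chi$ & Iff $\chi > 0$ & \\ \hline\hline
2 & $\kappa(x_1^2 - x_2^2)$ & Iff $\kappa > 0$ & \\ \hline
6 & $\kappa(x_1^2 - x_2^2) - (x_1 + x_2)^2$ & No & \\ \hline
8 & $\kappa(x_1^2 - x_2^2) + (x_1 - x_2)^2$ & Iff $\kappa > 0$ & \\ \hline
10 & $(\kappa + \chi)x_1^2 - (\kappa - \chi)x_2^2$ & Iff $\chi(\kappa + \chi) > 0$ & Yes if $\kappa < \chi < 0$ \\ \hline
19 & $\kappa(x_1^2 - x_2^2) - 2\chi x_1x_2$ & No & \\ \hline\hline
9 & $\g = \mathfrak{su}_2$ & No & No \\ \hline
\end{tabular}
\caption{\label{tb}Quadratic structures on simply connected groups, up to the reflection $x_2 \mapsto -x_2$. The case numbers, the invariants $\kappa, \chi$ and the structure constants are those of~\cite{pod}. For case~2 with $\kappa < 0$ see also~\cite{gv,pod2}.}
\end{table}

For anti-norms with power behaviour at the edges, assertion~(2c) takes a simple form.

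\begin{corollary}
\label{crl-power}
Let $G = \widetilde{\SL}_2(\R)$, let $K \le 0$ on $C$, and let at least one edge of $C$ be isotropic. Fix $B \in \ri C$. Suppose that for each isotropic edge $\R_+A$ we have $\nu(A + tB) \asymp t^{\beta_A}$ as $t \to +0$, and let $\beta \in [0,1]$ be the least of these exponents. Then the type is \tI{} for $\beta \le \frac12$, \tF{} for $\frac12 < \beta < 1$, and \tE{} for $\beta = 1$.
\end{corollary}

On the remaining connected groups the type does not depend on the anti-norm.

\begin{theorem}
\label{th-quotients}
A structure on a connected three-dimensional Lie group which is not simply connected is of type \tE{} in the following cases: $\g$ is the Heisenberg algebra; $\g = \mathfrak{aff}(\R) \oplus \R$ and $\n \cap \ri C = \varnothing$; $\g = \sll_2(\R)$ and $K \ge 0$ on $C$. In all other cases it is of type \tI.
\end{theorem}

Most of the work goes into assertion~(2c). Using the classical Pr\"ufer angle, we bound the lengths of curves that escape to infinity, and under condition~\eqref{eq-test} we construct a strictly longer curve. Such a comparison with a value at infinity is a standard device of the concentration-compactness method~\cite{lions}. If~\eqref{eq-test} fails, we show that all extremals leading to $z^N$ are too short. Here we use the reduction of the maximum principle to one degree of freedom, cf.~\cite{llp}. The product in~\eqref{eq-test} resembles the one in Muckenhoupt's criterion for the Hardy inequality~\cite{muck}, but we do not use that result.

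Section~\ref{sec-prelim} contains three general lemmas. Assertion~(1) of Theorem~\ref{th-main} is proved in Section~\ref{sec-solv}, and assertion~(2) in Section~\ref{sec-sl2}. In Section~\ref{sec-cons} we derive the two corollaries and Theorem~\ref{th-quotients}.

\section{\label{sec-prelim}Preliminaries}

An anti-norm is positive on $\ri C$, and it is continuous because $C$ is two-dimensional. It is also monotone: $\nu(w + w') \ge \nu(w)$ for $w, w' \in C$. Fix a Euclidean norm $|\cdot|$ on $\g$. Since $C$ contains no line, $\int |w|\,dt \le c\,|\int w\,dt|$ for all controls, with a constant $c$ depending only on $C$. Admissible curves start at $\id$ unless stated otherwise. The arguments of this section are standard.

\begin{lemma}
\label{lem-compact}
Consider a sequence of admissible curves with controls $w_n$ and lengths $L_n$, such that $\int |w_n|\,dt$ is bounded. Then some limit point of their endpoints is reached by an admissible curve of length at least $\limsup L_n$. In particular, if $\int |w_n|\,dt$ is bounded along a maximizing sequence for $d(g)$, then a longest arc to $g$ exists.
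\end{lemma}

\begin{proof}
Parametrize the curves by $[0,1]$ with constant $|w_n|$. Pass to a subsequence along which $L_n$ tends to the upper limit, the curves converge uniformly, and $w_n$ converges weakly in $L^2$ to some $w$. The equation $\dot g = gw$ is linear in the control, so the limit curve has control $w$. By Mazur's lemma, suitable convex combinations of the tails of $(w_n)$ converge to $w$ almost everywhere. Hence $w(t) \in C$, and concavity and bounded convergence give $\int \nu(w)\,dt \ge \lim L_n$.
\end{proof}

\begin{lemma}
\label{lem-open}
The endpoint map $L^{\infty}([0,t_1],\Delta) \to G$ is a submersion at every constant control $w_0 \ne 0$.
\end{lemma}

\begin{proof}
After a right shift to $\id$, the image of the differential is spanned by the planes $e^{t \ad w_0}\Delta$, $t \in [0,t_1]$. So it contains $\Delta + [w_0,\Delta] = \g$.
\end{proof}

\begin{lemma}
\label{lem-infinite}
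If arbitrarily long admissible curves end in one compact set, then the type is \tI.
\end{lemma}

\begin{proof}
We may assume that the lengths tend to $+\infty$ and that the endpoints $g_n$ converge to some $g$. By Lemma~\ref{lem-open} with $w_0 \in \ri C$, the attainable set has an interior point $g'$. For large $n$ the point $g_n^{-1}gg'$ is attainable, so the $n$-th curve can be continued to $gg'$. Thus $d(gg') = +\infty$.
\end{proof}

\section{\label{sec-solv}Structures on solvable Lie groups}

Since $\Delta \ne \n$, the intersection $\Delta \cap \n$ is a line $\R Y$. Take $X \in \Delta \setminus \n$ and $M = \ad X|_{\n}$. The simply connected group is $\n \times \R$ with the product $(p,r)(p',r') = (p + e^{rM}p', r + r')$. A curve with control $uX + vY$ satisfies
$$
\dot r = u, \qquad \dot p = v\,e^{rM}Y.
$$
We denote its endpoint by $(p_1,r_1)$. The vectors $Y, MY$ form a basis of $\n$, because $\Delta$ is not a subalgebra. So for every real eigenvalue $\alpha$ of $M$ there is $l_{\alpha} \in \n^*$ with $l_{\alpha} \circ M = \alpha l_{\alpha}$ and $l_{\alpha}(Y) = 1$. Then
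\begin{equation}
\label{eq-eigen}
r_1 = \int u\,dt, \qquad l_{\alpha}(p_1) = \int v\,e^{\alpha r}\,dt.
\end{equation}

\begin{proof}[Proof of assertion~\textup{(1)} of Theorem~\textup{\ref{th-main}}]
\emph{Case}~(a). The coordinate $u$ does not vanish on $C \setminus 0$. So $\int |w|\,dt \le c|r_1|$, and Lemma~\ref{lem-compact} applies.

\emph{Case}~(b). Here $C = \{u, v \ge 0\}$ and $0 \le r(t) \le r_1$. If the spectrum of $M$ is real, then~\eqref{eq-eigen} bounds $\int (u + v)\,dt$ in terms of the endpoint, and Lemma~\ref{lem-compact} applies.

Let the spectrum be non-real. After rescaling $X$ we can identify $\n$ with $\CC$ so that $Y = 1$ and $M$ is multiplication by $\alpha + i$, $\alpha \in \R$. The function $f$ is nondecreasing; put $\bar f = \sup f$. If $\bar f < +\infty$, then $\nu(Y) = 0$, since $s\nu(Y) \le f(s)$ for all $s$. Hence
\begin{equation}
\label{eq-fbar}
L = \int_{\{u > 0\}} u\,f(v/u)\,dt \le r_1 \bar f,
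\end{equation}
and for $r_1 > 0$ the inequality is strict unless $f$ attains the value $\bar f$.

Let $r_1 > \pi$. The integrals $\int_0^{r_1} v(t)e^{(\alpha + i)t}\,dt$ with bounded $v \ge 0$ form a convex cone that lies in no closed half-plane, so they fill $\CC$. The same is then true of the integrals with $v \ge n$, for any $n$. Thus each point $(p_1,r_1)$ is reached with $u = 1$ and $v \ge n$, by a curve of length at least $r_1f(n)$. Therefore $d(p_1,r_1) = r_1\bar f$. This proves the statements about types \tI{} and \tF.

Now suppose that $f(s) = \bar f$ for $s \ge s_0$. For $r_1 > \pi$ we have just found a longest arc. For $r_1 < \pi$ the identity
$$
\Real(e^{-ir_1/2}p_1) = \int v\,e^{\alpha r}\cos(r - r_1/2)\,dt
$$
bounds $\int v\,dt$, and Lemma~\ref{lem-compact} applies. Finally, let $r_1 = \pi$. In a maximizing sequence replace $v_n$ by $\min(v_n, s_0u_n)$. This preserves the lengths and does not increase the final value of $\Image p$, and now $\int |w_n|\,dt$ is bounded. Lemma~\ref{lem-compact} gives a curve of length at least $d(p_1,\pi)$ that ends at a point $(p',\pi)$ with $\Image p' \le \Image p_1$. By inserting arcs with control $Y$ at moments when $r = 0, \frac{\pi}{2}, \pi$, we can add to $p'$ any vector of the closed upper half-plane, in particular $p_1 - p'$. The result is a longest arc.

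\emph{Case}~(c). Choose $X, Y$ so that the edges are generated by $Y \pm X$. Then $C = \{|u| \le v\}$ and $\nu(Y) > 0$. If $\det M \le 0$, then $M$ has real eigenvalues $\alpha_- \le 0 \le \alpha_+$. Since $e^{\alpha_-r} + e^{\alpha_+r} \ge 1$, formula~\eqref{eq-eigen} gives $\int v\,dt \le l_{\alpha_-}(p_1) + l_{\alpha_+}(p_1)$, and Lemma~\ref{lem-compact} applies.

Let $\det M > 0$. If $\tr M \ne 0$, we may assume, changing the sign of $X$ if necessary, that both eigenvalues have negative real parts. Apply the controls $Y + X$, $Y$, $Y - X$, each for time $n$. The endpoints $\bigl(2\int_0^n e^{rM}Y\,dr + ne^{nM}Y,\ 0\bigr)$ are bounded. If $\tr M = 0$, then $e^{r_0M} = -1$ for some $r_0 > 0$. Apply the controls $Y$, $Y + X$, $Y$ for times $n$, $r_0$, $n$. The endpoint does not depend on $n$. In both situations the length is at least $n\nu(Y)$, so the type is \tI{} by Lemma~\ref{lem-infinite}.
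\end{proof}

\section{\label{sec-sl2}Structures on the group \texorpdfstring{$\widetilde{\SL}_2(\R)$}{SL2(R)}}

In this section $G = \widetilde{\SL}_2(\R)$. When we speak of the matrix or the norm of $g \in G$, or multiply a vector by $g$, we mean its image in $\SL_2(\R)$.

\subsection{Cones on which the Killing form takes positive values}

\begin{proof}[Proof of assertion~\textup{(2a)} of Theorem~\textup{\ref{th-main}}]
Let $A, B$ generate the edges of $C$. We first choose a convenient basis of $\R^2$, by a convexity argument going back to Dines~\cite{dines}. The matrices $A, B$ have no common real eigenvector, because $\Delta$ is not a subalgebra. So the map $\Psi(e) = (\det(e,Ae), \det(e,Be))$ sends the unit circle onto an ellipse, possibly degenerate, that does not pass through $0$.

This ellipse meets both closed quadrants $\pm\R_+^2$. Indeed, a quadrant is connected and unbounded, so if it missed the ellipse, it would miss its convex hull. Separation would then give $u, v \ge 0$ with $\det(e,(uA + vB)e) \ne 0$ for all $e \ne 0$, that is, $K(uA + vB) < 0$.

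Choose unit vectors $e_1, e_2$ with $\Psi(e_1) \in \R_+^2$ and $\Psi(e_2) \in -\R_+^2$. They are linearly independent, and in this basis every $w \in C$ has the form
$$
w = \begin{pmatrix} a & b \\ c & -a \end{pmatrix}, \qquad b, c \ge 0.
$$
Along an admissible curve put $(x,y) = (1,1)g(t)$. Then
\begin{equation}
\label{eq-positive}
(xy)^{\cdot} = bx^2 + cy^2, \qquad (\log x)^{\cdot} = a + cy/x.
\end{equation}
So $x, y > 0$ and $1 \le xy \le P$, where $P = x(t_1)y(t_1)$. All bounds below depend only on $C$, $x(t_1)$ and $y(t_1)$.

Let us bound $x$. The entry $b$ does not vanish identically on $\Delta$, so we may assume $b(A) > 0$. With $w = uA + vB$ and $m = y/x$ we have
$$
(\log x)^{\cdot} = u\,(a(A) + c(A)m) + v\,(a(B) + c(B)m).
$$
Take $\lambda > \max(1, x(t_1))$ so large that $a(B) + c(B)m$ does not change sign for $0 < m \le P/\lambda^2$. On a connected component of the set $\{t \mid x(t) > \lambda\}$ we have $m \le P/\lambda^2$, and $b(A)\lambda^2\int u\,dt \le P$ by~\eqref{eq-positive}. So the first summand has bounded $L^1$-norm on this component. The second summand has constant sign and the sum has zero integral, hence the second summand has bounded $L^1$-norm too. Thus $x$ is bounded.

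By symmetry $y$ is bounded, and both are bounded away from zero since $xy \ge 1$. Now~\eqref{eq-positive} bounds $\int b\,dt$, $\int c\,dt$ and $|\int a\,dt|$. Hence $\int |w|\,dt$ is bounded, and Lemma~\ref{lem-compact} applies.
\end{proof}

\begin{proof}[Proof of assertion~\textup{(2b)} of Theorem~\textup{\ref{th-main}}]
Take $W, W' \in \ri C$ with $K(W) > 0 > K(W')$. We may assume that $W = \operatorname{diag}(1,-1)$. The matrix $\exp(tW')$ equals $-1$ for some $t > 0$, so its upper left entry vanishes at some $t_0 > 0$. Then the path $t \mapsto \exp(tW)\exp(t_0W')\exp(tW)$ has a limit in $\SL_2(\R)$ as $t \to +\infty$, and hence also in $G$. Its points are reached by curves of length at least $2t\nu(W)$, so Lemma~\ref{lem-infinite} applies.
\end{proof}

\subsection{Cones on which the Killing form is nonpositive: upper bounds}

In the rest of this section $K \le 0$ on $C$. After a conjugation in $\mathrm{GL}_2(\R)$, and in view of Remark~\ref{rem-invariance}, we may assume that
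$$
(u,v) = \begin{pmatrix} 0 & v \\ -u & 0 \end{pmatrix}, \qquad C \subset \{u, v \ge 0\}, \qquad (1,1) \in \ri C.
$$
In particular, if $(1,0) \in C$, then $C \supset \{0 \le v \le u\}$.

\emph{A track} of a curve $g(t)$ is a nonzero row vector $\xi(t) = (x,y) = \xi(0)g(t)$. A track and its polar angle $\theta$ satisfy
\begin{equation}
\label{eq-track}
\dot x = -uy, \qquad \dot y = vx, \qquad \dot\theta = u\sin^2\theta + v\cos^2\theta \ge 0.
\end{equation}
The group $G$ acts on the line of polar angles from the right, $\theta \mapsto \theta g$. The generator $z = \exp(\pi(1,1))$ of the center acts as the shift by $\pi$. Let $\Sigma$ be the set of angles at which $\dot\theta = 0$ for some nonzero control in $C$. It is the union of $\pi\Z$, if $(1,0) \in C$, and of $\frac{\pi}{2} + \pi\Z$, if $(0,1) \in C$.

Put $J = 1/h$ and
$$
x_{\sigma} = \sqrt{e^{\sigma}J(\sigma)}, \qquad y_{\sigma} = \sqrt{e^{-\sigma}J(\sigma)}, \qquad
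\rho(\theta)^2 = \sup_{\nu(u,v) = 1} \frac{1}{u\sin^2\theta + v\cos^2\theta} \ge \nu(1,1).
$$
In each open quadrant, the substitution $\sigma = \log|\cot\theta|$ gives
\begin{equation}
\label{eq-rho}
\rho^2 = x_{\sigma}^2 + y_{\sigma}^2, \qquad \rho^2\,|d\theta| = J\,|d\sigma|.
\end{equation}
If $h$ is differentiable at $\sigma$ and $(u,v)$ is a minimizer in~\eqref{eq-h}, then $h' = -ue^{-\sigma} + ve^{\sigma}$. Therefore
\begin{equation}
\label{eq-minimizer}
(\log x_{\sigma})' = \frac{h - h'}{2h} = uy_{\sigma}^2, \qquad -(\log y_{\sigma})' = \frac{h + h'}{2h} = vx_{\sigma}^2.
\end{equation}
In particular, $x_{\sigma}$ is nondecreasing.

\begin{lemma}
\label{lem-bounded}
If $\rho$ is bounded, in particular if $\Sigma = \varnothing$, then $\Lambda < +\infty$ and~\eqref{eq-test} holds.
\end{lemma}

\begin{proof}
By~\eqref{eq-rho} we have $J = O(e^{-|\sigma|})$, so $R(-b,b) = O(e^{-b})$. The nonnegative function $(\log x_{\sigma})'$ is integrable on $[0,+\infty)$, and there $h - h' \le 2h(0)e^{\sigma}(\log x_{\sigma})'$. By dominated convergence, $\int_0^b (h - h')\,d\sigma = o(e^b)$. The negative half-line is treated in the same way, so $Z(-b,b) = o(e^b)$.
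\end{proof}

If $\Lambda < +\infty$, put $\Phi(\theta) = \int_0^{\theta}\rho^2$. By~\eqref{eq-rho}, this function is continuous and $\Phi(\theta + \pi) = \Phi(\theta) + 2\Lambda$.

\begin{lemma}
\label{lem-upper}
Let $\Lambda < +\infty$ and let $g$ be attainable.\\
\textup{(1)} For every $\theta$ we have $d(g) \le \Phi(\theta g) - \Phi(\theta)$.\\
\textup{(2)} If no longest arc leads to $g$, then there is $\alpha \in \R$ such that
\begin{equation}
\label{eq-alpha}
\alpha \le \theta_* \le \alpha g - \pi \quad \text{for some } \theta_* \in \Sigma,
\end{equation}
and $d(g) \le \Phi(\alpha g - \pi) - \Phi(\alpha)$.
\end{lemma}

\begin{proof}
(1) If $(1,0) \in C$, then $J(\sigma) \ge \nu(1,0)e^{\sigma}$, so $\nu(1,0) = 0$. The same applies to $(0,1)$. Thus along a track $\nu(w) = 0$ wherever $\dot\theta = 0$, and $\nu(w) \le \rho(\theta)^2\dot\theta$ elsewhere. It remains to integrate.

(2) Let $g_n(\cdot)$ be a maximizing sequence. By Lemma~\ref{lem-compact}, $\int (u_n + v_n)\,dt \to +\infty$. Suppose that the matrices $g_n(t)$ are uniformly bounded. Then their two rows are uniformly transversal tracks, and~\eqref{eq-track} gives $\dot\theta_1 + \dot\theta_2 \ge c(u_n + v_n)$ with $c > 0$. This is impossible, since the increments of $\theta_1$ and $\theta_2$ are determined by $g$. So, after passing to a subsequence, there are points $k_n = g_n(t_n)$ with $\|k_n\| \to +\infty$.

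Let $\alpha_n \in [0,\pi]$ be the direction most contracted by $k_n$. Since $\alpha_n \le \alpha_nk_n \le \alpha_ng$, we may assume that $\alpha_n \to \alpha$ and $\alpha_nk_n \to \omega + \frac{\pi}{2}$ for some $\alpha, \omega \in \R$. The singular value decomposition of $k_n$ shows that for $0 < \varepsilon < \pi$
$$
(\alpha - \varepsilon)k_n \to \omega, \qquad (\alpha + \varepsilon)k_n \to \omega + \pi.
$$
Angles do not decrease along tracks, so letting $\varepsilon \to 0$ we get $\alpha \le \omega \le \alpha g - \pi$. Apply assertion~(1) before the moment $t_n$ to the track with initial angle $\alpha - \varepsilon$, and after this moment to the track with initial angle $\alpha + \varepsilon$. In the limit,
$$
d(g) \le \Phi(\omega) - \Phi(\alpha - \varepsilon) + \Phi((\alpha + \varepsilon)g) - \Phi(\omega + \pi).
$$
As $\varepsilon \to 0$, the right-hand side tends to $\Phi(\alpha g - \pi) - \Phi(\alpha)$.

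Finally, suppose that $[\alpha,\omega] \cap \Sigma = \varnothing$. Then $\dot\theta \ge c(u + v)$ on $[\alpha - \varepsilon, \omega + \varepsilon]$ for some $c, \varepsilon > 0$. For large $n$ the track with initial angle $\alpha - \varepsilon$ stays in this segment up to the moment $t_n$. So $\int_0^{t_n}(u_n + v_n)\,dt$ is bounded, contrary to $\|k_n\| \to +\infty$. This proves~\eqref{eq-alpha}.
\end{proof}

\subsection{Construction of long curves}

For $\xi = (x,y) \ne 0$ put $\xi^* = (-y,x)/|\xi|^2$. Since $\det g = 1$, there is a number $s = s(\xi,g)$ such that
$$
\xi^*g = (\xi g)^* + s\,\xi g, \qquad \text{namely} \qquad s = \frac{\langle \xi^*g, \xi g\rangle}{|\xi g|^2}.
$$
If a curve ends at $g$, we call $s$ \emph{the shear} of its track starting at $\xi$. The endpoints of one track, the increment of its angle and its shear determine $g \in G$. The shear is additive under concatenation of tracks, and it is divided by $\lambda^2$ when the track is multiplied by $\lambda$. Direct computation gives
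\begin{equation}
\label{eq-shear}
|s(\xi,g)| \le \frac{\|g\|\,\|g^{-1}\|}{|\xi|^2}, \qquad \dot s = \frac{(v - u)(x^2 - y^2)}{(x^2 + y^2)^2} \quad \text{along a track}.
\end{equation}

Fix $a \le 0 \le b$ and write $Z = Z(a,b)$. Join the four arcs $\{(\pm x_{\sigma}, \pm y_{\sigma}) \mid a \le \sigma \le b\}$ across the coordinate axes by arcs of circles centered at the origin. We obtain a closed curve $\Gamma$, symmetric about both axes, which meets every ray from the origin once. On it $|\xi|^2 \ge \nu(1,1)$. It meets the $x$-axis at the points $(\pm r,0)$, where $r^2 = x_b^2 + y_b^2 \le 2x_b^2$. Put $\Theta = \{\theta \mid a \le \log|\cot\theta| \le b\}$.

\begin{lemma}
\label{lem-loop}
The path along $\Gamma$ from an angle $\theta_1$ to an angle $\theta_2 \ge \theta_1$ is a track of an admissible curve of length at least $\int_{[\theta_1,\theta_2] \cap \Theta}\rho^2\,d\theta$. Each passage through a quadrant contributes at most $2Z$ to the total variation of its shear.
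\end{lemma}

\begin{proof}
The circular arcs are tracks for the control $(1,1)$, and $\dot s = 0$ on them. Parametrize the other arcs by $\dot\sigma = -1/(xy)$, so that $dt = J|d\sigma|$, and take as the control the minimizer $(u,v)$ in~\eqref{eq-h}. By~\eqref{eq-minimizer} it is measurable and bounded, and equations~\eqref{eq-track} hold. Since $\nu(u,v) = 1$, the length element is $dt = \rho^2d\theta$.

For $\sigma \ge 0$ we have $ue^{-\sigma} = \frac12(h - h')$ and $v \le e^{-\sigma}h(\sigma) \le h(0)$. So~\eqref{eq-shear} gives
$$
|ds| \le \frac{u + v}{x_{\sigma}^2}\,J\,|d\sigma| = (u + v)e^{-\sigma}|d\sigma| \le \Bigl(\frac{h - h'}{2} + h(0)e^{-\sigma}\Bigr)|d\sigma|.
$$
Together with the symmetric estimate for $\sigma \le 0$, this bounds the variation by $\frac12(Z - h(0)) + 2h(0) \le 2Z$.
\end{proof}

We shall correct the accumulated shear by one additional half-turn. The next two lemmas show that this half-turn can have length at least of order $1/Z$.

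\begin{lemma}
\label{lem-halfturn}
Let $(1,0) \in C$. There is $\varepsilon_0 > 0$ with the following property. If $\mu \ge 3$, $r_1, r_2 > 0$ and $|s| \le \varepsilon_0\mu/\min(r_1,r_2)^2$, then some admissible curve of length at least $\frac{\pi}{8}\nu(\mu,\mu^{-1})$ has a track from $(r_1,0)$ to $(-r_2,0)$ with angle increment $\pi$ and shear $s$.
\end{lemma}

\begin{proof}
The control $(1,1)$ on $[0,\frac{\pi}{2}]$ produces the rotation by $\frac{\pi}{2}$. By Lemma~\ref{lem-open}, there is $\varepsilon_0 > 0$ such that controls $(u,v) : [0,\frac{\pi}{2}] \to [\frac12,2]^2$ produce quarter-turns from $(1,0)$ to $(0,1)$, and from $(0,1)$ to $(-1,0)$, with any prescribed shear in $[-\varepsilon_0,\varepsilon_0]$. These controls need not take values in $C$.

For $p, q > 0$ the map $(x,y) \mapsto (px,qy)$ takes tracks for $(u,v)$ to tracks for $(up/q, vq/p)$. For a track with both ends on the coordinate axes, it divides the shear by $pq$. Put $r_0 = \min(r_1,r_2)$. Apply this map with $p = r_i$ and $q = r_0/\mu$ to the $i$-th quarter-turn, $i = 1, 2$. The two images join at the point $(0,q)$. Their controls lie in $\{0 \le v \le u\} \subset C$, since $p/q \ge 3$.

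Choose $i$ with $r_i = r_0$. Give the $i$-th quarter-turn the initial shear $sr_0^2/\mu$, and the other one zero shear. Then the total shear of the images is $s$. On the $i$-th image the control is $(\mu u, v/\mu)$, and $(\mu u, v/\mu) - \frac14(\mu,\mu^{-1}) \in C$ because $\mu^2 \ge 7$. Monotonicity of $\nu$ gives the bound for the length.
\end{proof}

\begin{lemma}
\label{lem-gain}
\textup{(1)} There is $\sigma \in [0,b]$ such that $x_{\sigma} \ge x_b/2$ and $h(\sigma) \le Z$.\\
\textup{(2)} Let $(1,0) \in C$, $k \ge 3$ and $\mu = kx_b^2Z$. Then $\mu \ge 3$ and $\nu(\mu,\mu^{-1}) \ge 1/(4kZ)$.
\end{lemma}

\begin{proof}
(1) If $x_0 \ge x_b/2$, take $\sigma = 0$. Otherwise $x_{\sigma_0} = x_b/2$ for some $\sigma_0 \in (0,b)$, and by~\eqref{eq-minimizer}
$$
Z \ge \int_{\sigma_0}^b 2h\,(\log x_{\sigma})'\,d\sigma \ge 2\log 2 \cdot \min_{[\sigma_0,b]} h \ge \min_{[\sigma_0,b]} h.
$$
(2) We have $x_b^2Z \ge x_0^2h(0) = 1$, so $\mu \ge 3$. Let $(u,v)$ be a minimizer in~\eqref{eq-h} at the point $\sigma$ from assertion~(1). Then
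$$
u \le e^{\sigma}h = x_{\sigma}^2h^2 \le x_b^2Z^2, \qquad v \le e^{-\sigma}h = x_{\sigma}^{-2} \le 4x_b^{-2}.
$$
Put $(U,V) = 4kZ(\mu,\mu^{-1}) = (4k^2x_b^2Z^2,\ 4x_b^{-2})$. Then $U - u \ge \frac34U \ge V \ge V - v \ge 0$. Hence $(U,V) - (u,v) \in C$ and $\nu(U,V) \ge \nu(u,v) = 1$.
\end{proof}

\begin{lemma}
\label{lem-lower}
Let $g \in G$ and $\alpha \in \R$ satisfy~\eqref{eq-alpha}. Then $g$ is attainable, and there is $c > 0$ such that for all $a \le 0 \le b$
$$
d(g) \ge \int_{[\alpha,\,\alpha g - \pi] \cap \Theta}\rho^2\,d\theta + \frac{c}{Z(a,b)}.
$$
\end{lemma}

\begin{proof}
Conjugation by a quarter rotation interchanges $u$ and $v$, shifts $\theta$ by $\frac{\pi}{2}$ and changes the sign of $\sigma$. We can also add a multiple of $\pi$ to $\alpha$. So we may assume that $\theta_* = 0$ and $(1,0) \in C$.

Let $\xi_1, \xi_2$ be the points of $\Gamma$ with angles $\alpha$ and $\alpha g$. Choose $\lambda_1, \lambda_2$ with $\lambda_1\xi_1g = \lambda_2\xi_2$ and $\min(\lambda_1,\lambda_2) = 1$. Consider a track made of three pieces: the path along $\lambda_1\Gamma$ from the angle $\alpha$ to $0$, a half-turn from $(\lambda_1r,0)$ to $(-\lambda_2r,0)$, and the path along $\lambda_2\Gamma$ from the angle $\pi$ to $\alpha g$. The corresponding curve ends at $g$ exactly when the total shear equals $s(\lambda_1\xi_1,g)$.

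By Lemma~\ref{lem-loop}, estimate~\eqref{eq-shear} and the inequality $Z \ge h(0)$, the shear required of the half-turn is at most $c_1Z$ in absolute value, where $c_1$ does not depend on $a$ and $b$. Put $k = \max(3, 2c_1/\varepsilon_0)$ and $\mu = kx_b^2Z$. Then $\varepsilon_0\mu/r^2 \ge \varepsilon_0kZ/2 \ge c_1Z$, so Lemma~\ref{lem-halfturn} provides such a half-turn. By Lemma~\ref{lem-gain}, its length is at least $\pi/(32kZ)$. The other two pieces contribute at least the integral in the statement, by Lemma~\ref{lem-loop} and the $\pi$-periodicity of $\rho$ and $\Theta$.
\end{proof}

\subsection{Extremals leading to the center}

Here we assume that $\Lambda < +\infty$. Since $\log J$ is Lipschitz, it follows that $J(\sigma) \to 0$ as $|\sigma| \to +\infty$.

\begin{lemma}
\label{lem-swing}
Let $j > 0$ and let $(a,b)$ be a connected component of the set $\{J > j\}$. Then
$$
\int_a^b \frac{j\,d\sigma}{\sqrt{J^2 - j^2}} \ge \pi.
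$$
In the case of equality, $\int_a^b \sqrt{J^2 - j^2}\,d\sigma = \pi(\max_{[a,b]}J - j)$.
\end{lemma}

\begin{proof}
Put $H = jh$ and $m = \min_{[a,b]}H < 1$. Let $H$ be differentiable at $\sigma_1 \in (a,b)$, and let $(u,v)$ be the minimizer in~\eqref{eq-h} at this point. The convex function $F(\sigma) = j(ue^{-\sigma} + ve^{\sigma})$ majorizes $H$, and $F(a), F(b) \ge 1 > F(\sigma_1)$. So $F$ attains its global minimum $2j\sqrt{uv}$ in $(a,b)$, and this minimum is at least $m$. Hence $H^2 - H'^2 = 4j^2uv \ge m^2$ at $\sigma_1$.

Thus $|H'| \le \sqrt{H^2 - m^2}$ almost everywhere on $(a,b)$. Since $H$ goes from $1$ to $m$ and back,
$$
\int_a^b \frac{H\,d\sigma}{\sqrt{1 - H^2}} \ge 2\int_m^1 \frac{H\,dH}{\sqrt{(1 - H^2)(H^2 - m^2)}} = \pi.
$$
Equality requires that $H$ have a single minimum point $\sigma_0$, be monotone on each side of it, and satisfy $|H'| = \sqrt{H^2 - m^2}$ almost everywhere. Then $H = m\cosh(\sigma - \sigma_0)$, and
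\[
\int_a^b \sqrt{J^2 - j^2}\,d\sigma = 2j\int_m^1 \frac{\sqrt{1 - H^2}\,dH}{H\sqrt{H^2 - m^2}} = \pi\Bigl(\frac{j}{m} - j\Bigr). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem-action}
Suppose that~\eqref{eq-test} fails. Then there is $\varepsilon > 0$ such that for every $j > 0$ and every segment $[a,b]$, $a \le b$, on which $J \ge j$,
$$
\int_a^b \sqrt{J^2 - j^2}\,d\sigma \le \Lambda - (\pi + \varepsilon)j.
$$
In particular, $(\pi + \varepsilon)\max J \le \Lambda$.
\end{lemma}

\begin{proof}
Let $c_0 > 0$ be the infimum in~\eqref{eq-test}. Enlarging the segment, we may assume that $J(a) = J(b) = j$.

First let $j$ be small. If $0 \notin [a,b]$, then the integral does not exceed $\max(\int_{-\infty}^0 J, \int_0^{+\infty}J) < \Lambda$, and the claim follows. Let $a \le 0 \le b$. Put $H = jh$ and $\varphi(H) = 1/(1 + \sqrt{1 - H^2})$. Then
$$
J - \sqrt{J^2 - j^2} = jH\varphi(H), \qquad \tfrac12 \le \varphi \le 1, \qquad \int_0^1 \varphi(H)\,dH = \frac{\pi}{2} - 1.
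$$
Writing $H = H' + (H - H')$, we get
$$
\int_0^b H\varphi(H)\,d\sigma \ge \frac{\pi}{2} - 1 - jh(0) + \frac{j}{2}\int_0^b (h - h')\,d\sigma.
$$
A symmetric estimate holds on $[a,0]$. With $Z = Z(a,b)$ and $R = R(a,b)$ we obtain
$$
\frac1j\Bigl(\Lambda - \int_a^b \sqrt{J^2 - j^2}\,d\sigma\Bigr) \ge \pi + \Bigl(\frac{R}{j} - 2\Bigr) + \frac{jZ}{2} - \frac52\,jh(0).
$$
Here $R \ge 2j$, because $\log J$ is $1$-Lipschitz. If $R \ge 3j$, then the second summand is at least $1$. Otherwise $jZ/2 \ge RZ/6 \ge c_0/6$. So there are $j_0 \in (0,\max J]$ and $\varepsilon_1 > 0$ such that the lemma holds with $\varepsilon_1$ for all $j \le j_0$.

Now let $j > j_0$, and let $I$ be the component of $\{J \ge j_0\}$ containing $[a,b]$. For every $t \in (j_0,j)$ the segment $I$ contains a component of $\{J > t\}$. By Tonelli's theorem and Lemma~\ref{lem-swing},
$$
\int_I \sqrt{J^2 - j_0^2}\,d\sigma - \int_{I \cap \{J > j\}}\sqrt{J^2 - j^2}\,d\sigma = \int_{j_0}^j \int_{I \cap \{J > t\}}\frac{t\,d\sigma}{\sqrt{J^2 - t^2}}\,dt \ge \pi(j - j_0).
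$$
So the integral in the statement is at most $\Lambda - \pi j - \varepsilon_1j_0$, and we can take $\varepsilon = \varepsilon_1j_0/\max J$.
\end{proof}

\begin{lemma}
\label{lem-extremals}
Suppose that~\eqref{eq-test} fails, and let $(N-1)\varepsilon > \pi$, where $\varepsilon$ is given by Lemma~\textup{\ref{lem-action}}. Then a longest arc to $z^N$, if it exists, has length $L < 2(N-1)\Lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-bounded}, $\rho$ is unbounded and $\Sigma \ne \varnothing$. Parametrize the arc so that $u + v = 1$. The columns $\gamma, \delta$ of the matrix $g(t)$ satisfy $\dot\gamma = -u\delta$ and $\dot\delta = v\gamma$. Each of them turns monotonically through the angle $N\pi$.

\emph{Step 1: the maximum principle.} By the Pontryagin maximum principle~\cite[Ch.~12, 18]{as}, there is a nonzero pair $(\nu_0,P) \in \{0,1\} \times \g^*$ such that for almost all $t$ the control maximizes $\nu_0\nu(w) - P(g(t)wg(t)^{-1})$ over $w \in C$. By homogeneity the maximum is zero. Since
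$$
gwg^{-1} = (v\gamma\gamma^T + u\delta\delta^T)\begin{pmatrix} 0 & 1 \\ -1 & 0 \end{pmatrix},
$$
the covector $P$ corresponds to a quadratic form $q$ on $\R^2$ such that
\begin{equation}
\label{eq-pmp}
\nu_0\nu(u,v) \le u\,q(\delta(t)) + v\,q(\gamma(t)) \qquad \text{for all } (u,v) \in C \text{ and all } t,
\end{equation}
with equality almost everywhere on the optimal control.

We claim that $q$ is positive definite. By~\eqref{eq-pmp}, $q = 0$ would imply $\nu_0 = 0$, so $q \ne 0$. One of the vectors $(1,0)$, $(0,1)$ lies in $C$, so $q(\delta(t)) \ge 0$ for all $t$ or $q(\gamma(t)) \ge 0$ for all $t$. Hence $q \ge 0$. Suppose that $q = l^2$ for a linear form $l$. Then $\xi = (l(\gamma), l(\delta))$ is a track with angle increment $N\pi$. If $\nu_0 = 0$, equality in~\eqref{eq-pmp} gives $\dot\theta = 0$, which is impossible. If $\nu_0 = 1$, then~\eqref{eq-pmp} gives $\rho(\theta(t)) \le |\xi(t)|$, so $\rho$ is bounded, which is also impossible. This proves the claim. Equality in~\eqref{eq-pmp} now forces $\nu_0 = 1$.

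\emph{Step 2: a formula for the length.} Regard $q$ as a Euclidean structure and put
$$
x = \sqrt{q(\gamma)}, \quad y = \sqrt{q(\delta)}, \quad p = q(\gamma,\delta), \quad j = \sqrt{\det q}, \quad \sigma = \log\frac{x}{y}, \quad \psi = \frac{u}{x^2} + \frac{v}{y^2}.
$$
Condition~\eqref{eq-pmp}, together with its equality case, gives $xy = J(\sigma)$. Since $\det(\gamma,\delta) = 1$, we have $x^2y^2 - p^2 = j^2$. The angular speeds of $\gamma$ and $\delta$ with respect to $q$ are $ju/x^2$ and $jv/y^2$, and each vector makes $N$ half-turns. Thus
$$
p^2 = J(\sigma)^2 - j^2, \qquad \dot\sigma = -p\psi, \qquad \int j\psi\,dt = 2\pi N.
$$
Since $\nu(w) = uy^2 + vx^2 = (j^2 + p^2)\psi$, it follows that
\begin{equation}
\label{eq-length}
L = 2\pi Nj + \int \sqrt{J(\sigma)^2 - j^2}\;|\dot\sigma|\,dt.
\end{equation}

\emph{Step 3: counting oscillations.} The matrix of $z^N$ is $\pm1$, so $\sigma$ and $p$ are continuous functions on the circle $\R/t_1\Z$. In particular, $p$ has a zero. On each component of $\{p \ne 0\}$ the function $\sigma$ runs monotonically through a whole component of $\{J > j\}$. By Lemma~\ref{lem-swing}, such a passage contributes at least $\pi$ to $\int j\psi\,dt$. So there are at most $2N$ passages. Between consecutive passages $\sigma$ is constant, and each component of $\{J > j\}$ is crossed an even number of times.

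Suppose that each component is crossed at most $2(N-1)$ times. The range of $\sigma$ is a segment on which $J \ge j$. By~\eqref{eq-length} and Lemma~\ref{lem-action},
$$
L \le 2\pi Nj + 2(N-1)\bigl(\Lambda - (\pi + \varepsilon)j\bigr) = 2(N-1)\Lambda - 2j\bigl((N-1)\varepsilon - \pi\bigr) < 2(N-1)\Lambda.
$$
Otherwise all $2N$ passages cross the same component, and equality holds for it in Lemma~\ref{lem-swing}. Then~\eqref{eq-length} and Lemmas~\ref{lem-swing}, \ref{lem-action} give
\[
L \le 2\pi N\max J \le \frac{2\pi N\Lambda}{\pi + \varepsilon} < 2(N-1)\Lambda. \qedhere
\]
\end{proof}

\begin{proof}[Proof of assertion~\textup{(2c)} of Theorem~\textup{\ref{th-main}}]
If $\Sigma \ne \varnothing$, apply Lemma~\ref{lem-lower} to $g = z^N$ and $\alpha \in \Sigma$, and let $a \to -\infty$, $b \to +\infty$. By~\eqref{eq-rho} we get
\begin{equation}
\label{eq-center}
d(z^N) \ge 2(N-1)\Lambda \qquad \text{for } N \ge 2.
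\end{equation}
If $\Lambda = +\infty$, then $\Sigma \ne \varnothing$ by Lemma~\ref{lem-bounded}, so $d(z^2) = +\infty$. If $\Lambda < +\infty$, then $d$ is finite by Lemma~\ref{lem-upper}(1).

Let $\Lambda < +\infty$ and let~\eqref{eq-test} hold. Suppose that no longest arc leads to an attainable point $g$. Take $\alpha$ from Lemma~\ref{lem-upper}(2), and let $n$ be the number of intervals $(\frac{\pi i}{2}, \frac{\pi(i+1)}{2})$, $i \in \Z$, that meet $[\alpha, \alpha g - \pi]$. By Lemmas~\ref{lem-upper} and~\ref{lem-lower},
$$
\Phi(\alpha g - \pi) - \Phi(\alpha) \ge d(g) \ge \Phi(\alpha g - \pi) - \Phi(\alpha) - nR(a,b) + \frac{c}{Z(a,b)}.
$$
So $nZ(a,b)R(a,b) \ge c > 0$ for all $a \le 0 \le b$, contrary to~\eqref{eq-test}. Hence the type is \tE.

Finally, let $\Lambda < +\infty$ and let~\eqref{eq-test} fail. Then $\Sigma \ne \varnothing$ by Lemma~\ref{lem-bounded}. For large $N$, inequality~\eqref{eq-center} and Lemma~\ref{lem-extremals} show that no longest arc leads to $z^N$. Lemma~\ref{lem-upper}(2) then gives equality in~\eqref{eq-center}.
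\end{proof}

\section{\label{sec-cons}Special anti-norms and quotient groups}

\begin{proof}[Proof of Corollary~\textup{\ref{crl-power}}]
Let $\sigma \to +\infty$. If $(1,0) \notin C$, then $J(\sigma) \asymp e^{-\sigma}$. If $A = (1,0) \in C$, then
$$
J(\sigma) \asymp \sup_{0 < t \le 1}\frac{t^{\beta_A}}{e^{-\sigma} + te^{\sigma}} \asymp e^{(1 - 2\beta_A)\sigma}.
$$
The behaviour as $\sigma \to -\infty$ is determined in the same way by the other edge. Hence $\Lambda = +\infty$ exactly when $\beta \le \frac12$. For $\beta = 1$ the function $\rho$ is bounded, and Lemma~\ref{lem-bounded} applies.

Let $\frac12 < \beta < 1$, and let $\beta$ be the exponent of the edge $\R_+(1,0)$, say. Then $x_{\sigma} \asymp e^{(1 - \beta)\sigma}$ for $\sigma \ge 0$. So the point $\sigma$ from Lemma~\ref{lem-gain}(1) lies within a bounded distance of $b$, and $Z(a,b) \ge h(\sigma) \ge c\,h(b)$. Also $R(a,b) \ge 1/h(b)$, since $\log h$ is $1$-Lipschitz. Thus~\eqref{eq-test} fails.
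\end{proof}

\begin{remark}
Condition~\eqref{eq-test} does not force $\nu$ to be Lipschitz near an isotropic edge. Take $\nu = v\log(u/v)$ on the cone $\{0 \le v \le u\}$. Then $y_{\sigma}^2 = \max_t(t\log\frac1t - tx_{\sigma}^2) = e^{-1 - x_{\sigma}^2}$. Passing to the variable $x = x_{\sigma}$ in~\eqref{eq-ZR}, we get
$$
Z(-\infty,b) = O\bigl(x_b^{-3}e^{x_b^2/2}\bigr), \qquad R(-\infty,b) = O\bigl(x_be^{-x_b^2/2}\bigr).
$$
Since $x_b \to +\infty$ as $b \to +\infty$, this structure is of type \tE.
\end{remark}

\begin{proof}[Proof of Corollary~\textup{\ref{crl-quadratic}}]
For a quadratic structure, the function $f$ in Theorem~\ref{th-main}(1b) is proportional to $\sqrt{s}$, and in Corollary~\ref{crl-power} we have $\beta = \frac12$. So type \tF{} does not occur. In case~(1b) the type is \tE{} exactly when the spectrum of $M$ is real. For $\sll_2(\R)$ it is \tE{} exactly when $K \ge 0$ on $C$ or $K < 0$ on $C \setminus 0$.

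It remains to use the structure constants and the Killing forms listed in~\cite[Sec.~3, 4]{pod}. In cases 1 and $2^*$ the commutator $[\g,\g]$ is a line, so $\det M = 0$. In the other solvable cases $\n = [\g,\g]$, and $\n \cap \Delta$ is spanned by $X_2$ (second row of Table~\ref{tb}), by one of the vectors $X_1 \pm X_2$ (cases 3--5, 7), or by $X_1$ (fifth row). Among cases 3--5 and 7, only the Lie algebra of case~5 has non-real spectrum. In the fifth row $[X_2,X_1] = -c_{12}^1X_1 - X_3$ and $[X_2,X_3] = -2\chi X_1$, so $\det M = -2\chi$.

For $\sll_2(\R)$ we examine the sign of $K$ on the segment $x_1 = 1$, $|x_2| \le 1$. In cases 2, 6 and 8 the form vanishes at an end of the segment. It is nonnegative on the segment in cases 2 and 8 with $\kappa > 0$, and only then. In case~10 its values fill the interval between $2(\kappa + \chi)$ and $4\chi$, and both of these numbers are nonzero. In case~19 it has opposite signs at the two ends.
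\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th-quotients}}]
Write $G = \widetilde G/D$, where $D$ is a nontrivial discrete central subgroup of the simply connected group $\widetilde G$. Admissible curves to a given point of $G$ lift to curves that end in one coset of $D$. By Lemma~\ref{lem-compact}, the type is \tE{} whenever $\int |w|\,dt$ is bounded in terms of this coset. A solvable group $\widetilde G$ has nontrivial center only if $\det M = 0$ or $\g = \mathfrak{se}_2$.

Let $\det M = 0$. Then the center is the line $\Ker M \subset \n$. If $C \cap \n = 0$, the bound from Section~\ref{sec-solv} involves only $r_1$. For the Heisenberg algebra one can always choose such an ideal $\n$. For $\mathfrak{aff}(\R) \oplus \R$ let $\alpha$ be the nonzero eigenvalue of $M$, so that $\Ker l_{\alpha} = \Ker M$. If $C \cap \n$ is an edge, the bound involves only $r_1$ and $l_{\alpha}(p_1)$, which are constant on cosets. If $\n$ meets $\ri C$, choose $X, Y$ as in case~(c) of Section~\ref{sec-solv}, with $\alpha < 0$, and apply the controls $Y + X$, $Y$, $Y - X$ for time $n$ each. Then $r_1 = 0$ and $l_{\alpha}(p_1)$ is bounded. Since $\Ker M/D$ is compact, Lemma~\ref{lem-infinite} gives type \tI.

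Let $\g = \sll_2(\R)$ and $K \ge 0$ on $C$. The bound in the proof of assertion~(2a) involves only the positive numbers $x(t_1)$ and $y(t_1)$. They are determined by the image of the endpoint in $\mathrm{PSL}_2(\R)$, so the type is \tE.

In the remaining cases some $w \in \ri C$ generates a periodic subgroup of $G$. One can take any $w \notin \n$ for $\mathfrak{se}_2$, any $w$ with $K(w) < 0$ for $\sll_2(\R)$, and any $w$ for $\mathfrak{su}_2$. By Remark~\ref{rem-loops}, the type is \tI.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gmw}
M.~Grochowski, A.~Medvedev, B.~Warhurst, \emph{3-dimensional left-invariant sub-Lorentzian contact structures}, arXiv:1602.05091.

\bibitem{pod}
A.\,V.~Podobryaev, \emph{Existence of the longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures}, arXiv:2603.07262.

\bibitem{lp}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev, \emph{Existence theorem for sub-Lorentzian problems}, arXiv:2401.07975.

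\bibitem{ss}
Yu.\,L.~Sachkov, E.\,F.~Sachkova, \emph{Sub-Lorentzian distance and spheres on the Heisenberg group}, arXiv:2208.04073.

\bibitem{gv}
E.~Grong, A.~Vasil'ev, \emph{Sub-Riemannian and sub-Lorentzian geometry on $\mathrm{SU}(1,1)$ and on its universal cover}, arXiv:0910.0945.

\bibitem{pod2}
A.\,V.~Podobryaev, \emph{One-parametric series of $\mathrm{SO}_{1,1}$-symmetric (sub-)Lorentzian structures on the universal covering of $\SL_2(\R)$}, arXiv:2603.07259.

\bibitem{llp}
E.\,A.~Ladeishchikov, L.\,V.~Lokutsievskiy, N.\,V.~Prilepin, \emph{Explicit formulas for extremals in sub-Lorentzian and Finsler problems on 2- and 3-dimensional Lie groups}, arXiv:2507.00250.

\bibitem{beden}
R.\,G.~Beden, \emph{Global hyperbolicity criterion for regular sub-Lorentzian manifolds}, arXiv:2611.19336.

\bibitem{lions}
P.-L.~Lions, \emph{The concentration-compactness principle in the calculus of variations. The locally compact case, part~1}, Ann. Inst. H.~Poincar\'e Anal. Non Lin\'eaire \textbf{1} (1984), 109--145.

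\bibitem{muck}
B.~Muckenhoupt, \emph{Hardy's inequality with weights}, Studia Math. \textbf{44} (1972), 31--38.

\bibitem{dines}
L.\,L.~Dines, \emph{On the mapping of quadratic forms}, Bull. Amer. Math. Soc. \textbf{47} (1941), 494--498.

\bibitem{as}
A.\,A.~Agrachev, Yu.\,L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\end{thebibliography}

\end{document}
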